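\documentclass[sn-mathphys-num]{sn-jnl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\theoremstyle{thmstyleone}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTc}{\mathrm{OPT}^{\mathrm c}}

\begin{document}

\title[Time-Optimal k-Server with Additional Servers]{On the Approximability of the Offline
Time-Optimal \texorpdfstring{$k$}{k}-Server Problem with Additional Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{
In the offline time-optimal $k$-server problem, $k$ mobile resources serve a
known sequence of requests in order. They move simultaneously, and a transition
lasts as long as its longest movement. We ask how much a polynomial-time
algorithm gains from a larger fleet. For constants $\alpha,\rho\ge1$, the
algorithm may use $\alpha k$ resources and must finish within $\rho$ times the
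optimum for $k$ resources. It chooses the starting points of the additional
resources among the given initial positions. On unweighted graphs, and on
weighted graphs when resources may stop inside edges, we solve this task in
deterministic polynomial time if $1/\alpha+1/\rho<1$. We prove that it is NP-hard
if $1/\alpha+1/\rho>1$, already on unweighted paths. When resources may stop only
at vertices, the task is NP-hard on weighted paths for all constants $\alpha$ and
$\rho$, while for every fixed $\alpha>1$ a logarithmic $\rho$ is attainable on
every finite metric.
}

\maketitle

\section{Introduction}
\label{sec:introduction}

Suppose that a fleet of identical mobile resources has to visit a list of points
in a prescribed order. Any resource may make any visit, and while one of them
travels to the next point, the others can prepare for later visits. A planner
cares about two quantities: the size of the fleet and the time at which the list
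is finished. If the best plan for a given fleet cannot be computed, the planner
can accept a delay, add resources, or do some of both. This paper studies how
much of each is necessary.

This is the offline form of the time-optimal $k$-server problem. In the
classical $k$-server problem~\cite{manasse}, all movements are added up, and the
offline optimum is computable in polynomial time~\cite{chrobak}. The time model
charges only the longest movement of each transition. It goes back to Fiat,
Rabani and Ravid~\cite{fiat}. Its online version was studied by Koutsoupias and
Taylor~\cite{kt} and by Frei et al.~\cite{frei}, and a cumulative variant by
Schwede~\cite{schwede}.

Lomachenko~\cite{lomachenko} proved that the offline problem is strongly
NP-complete on weighted paths and polynomial on unweighted graphs with a
universal vertex. That paper asks for approximation algorithms on the line and
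for algorithms on wider classes of graphs. Exact optimization is also hard on
unweighted paths~\cite{lomachenko2} and, under the Stearns--Hunt hypothesis, on
weighted stars~\cite{feldman}. The only general approximation guarantee that we
know of in the literature is the factor $k$, which comes from comparing the two
cost models~\cite{kt}.

We allow the algorithm $\alpha k$ resources and $\rho$ times the optimal
duration for $k$ resources, where $\alpha,\rho\ge1$ are constants. The
additional resources start at points of the initial configuration chosen by the
algorithm. Our main result concerns unweighted graphs, and weighted graphs in
which resources may stop inside edges. The latter case includes the real line.
Unless $\mathrm P=\mathrm{NP}$, the boundary of polynomial-time solvability is
the curve
\[
  \frac1\alpha+\frac1\rho=1 .
\]
If the left side is less than one, there is a deterministic polynomial algorithm
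(Theorem~\ref{thm:sharp}). If it is greater than one, the task is NP-hard even
on unweighted paths (Theorem~\ref{thm:unweighted}). For example, a doubled fleet
gives the factor $2+\varepsilon$, and the factor $2-\varepsilon$ is NP-hard. We
do not decide the points on the curve itself.

The answer changes if edges are weighted and must be traversed within one
transition, as in~\cite{lomachenko}. Then every pair of constants
$(\alpha,\rho)$ is NP-hard already on paths (Theorem~\ref{thm:weighted}). For
every fixed $\alpha>1$, a logarithmic factor remains attainable on all finite
metrics (Theorem~\ref{thm:uniform}).

The threshold $\rho=\alpha/(\alpha-1)$ is familiar from other settings. It is
the limiting ratio of Sleator and Tarjan for online paging with a larger
cache~\cite{sleator}, and the same pairs of factors occur in network
interdiction~\cite{burch}. Those results do not apply here. In particular, the
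lower bound for paging comes from not knowing the future, whereas our algorithm
sees the whole input.

Our reduction keeps one idea of~\cite{lomachenko}: a single parallel transition
is shared by all gadgets that belong to one vertex. We combine it with a
hypergraph coloring theorem of Guruswami and Lee~\cite{gl} and with gadgets in
which a slight shortage of time forces a large number of resources. The
algorithm searches for the service times of the requests. Once these times are
fixed, the smallest fleet is given by a classical chain
decomposition~\cite{dantzig,dilworth,fulkerson}. Every unsuccessful choice of
times yields an obstruction, and we learn from these obstructions by
multiplicative weights~\cite{ahk}.

\section{Model}
\label{sec:model}

The input contains a connected undirected graph with vertex set $X$ and positive
rational edge lengths. Its shortest-path metric is $d$. A finite metric given by
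a matrix is treated as a complete graph. The input also lists an initial
configuration $C_0\colon[k]\to X$ and requests $r_1,\ldots,r_N\in X$. A schedule
is a sequence of configurations $C_1,\ldots,C_N$ in which $C_j$ has a resource
at $r_j$. Its duration is $\sum_j\Delta_j$, where
\[
  \Delta_j=\max_i d\bigl(C_{j-1}(i),C_j(i)\bigr).
\]
The duration of a part of the request sequence is the sum of its $\Delta_j$. For
each request we fix one resource that occupies it, and we say that this resource
\emph{serves} the request.

In the \emph{vertex model} of~\cite{lomachenko}, configurations take values in
$X$. In the \emph{continuous model}, they may also use interior points of edges.
Both conventions are discussed in~\cite{frei}. We denote the two optima by
$\OPT$ and $\OPTc$. Clearly $\OPTc\le\OPT$, and Lemma~\ref{lem:timetable} shows
that they coincide on unweighted graphs.

For $K\ge k$, a \emph{$K$-schedule} uses $K$ resources. Of these, $k$ start as
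in $C_0$, and each of the others starts at some point of $C_0$. An
\emph{$(\alpha,\rho)$-approximation} is a polynomial-time algorithm that returns
a $\lfloor\alpha k\rfloor$-schedule whose duration is at most $\rho$ times the
optimum for $k$ resources in the same model. The constants $\alpha,\rho\ge1$ are
rational. Our lower bounds hold even if the algorithm may choose all starting
points freely.

\section{Hardness of Approximation on the Line}
\label{sec:hardness}

We reduce from the following problem. A hyperedge is regarded as a list of
vertices.

\begin{theorem}[Guruswami and Lee~\cite{gl}]
\label{thm:gl}
For all integers $q,Q\ge2$ and every $\varepsilon>0$, it is NP-hard to
distinguish the following cases for a $qQ$-uniform hypergraph $(V,E)$.
\begin{itemize}
\item \textsc{Yes}: the vertices can be colored with $q$ colors so that every
color occurs at least $Q-1$ times in every hyperedge.
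\item \textsc{No}: every set of at least $\varepsilon|V|$ vertices contains a
hyperedge.
\end{itemize}
\end{theorem}

Both lower bounds use the same reduction, with different gadgets of constant
size. A \emph{scheme} consists of a finite set $Y$ of types, a path $X_y$ with
integer edge lengths for each $y\in Y$, and a finite sequence of \emph{calls}. A
call is either \emph{idle} or a pair $(y,x)$, where $x$ is a vertex of $X_y$. A
\emph{site} of type $y$ is a copy of $X_y$ inside a longer path.

Given a family of disjoint sites and a parking vertex $o$, we turn the calls
into a request sequence, called the \emph{block} of the family. An idle call
becomes a request at $o$. A call $(y,x)$ becomes a list of requests at the copies
of $x$ in all sites of type $y$ in the family.

A scheme is an \emph{$(\alpha',\rho')$-scheme} if there are an integer $q\ge2$
and rationals $B>0$ and $U\ge1$ with two properties.
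\begin{itemize}
\item[(S1)] For each color $c\in[q]$, the idle calls can be assigned durations
with sum $B_c$ so that the following holds for every type $y$. Some $U_{y,c}$
resources on the vertices of $X_y$ serve all calls of type $y$ and return to
their starting vertices. They move only at idle calls, and by at most the
assigned durations. The average of $B_c$ over the colors is at most $B$. For
every $y$, the average of $U_{y,c}$ is at most $U$.
\item[(S2)] If a block has duration less than $\rho'B$ in some schedule, then
there is a type $y$ such that, in every site of type $y$ in the family, the
requests of the block are served by at least $\alpha'U$ different resources.
\end{itemize}

\subsection{Construction}

Fix an $(\alpha',\rho')$-scheme and constants $\alpha<\alpha'$, $\rho<\rho'$.
Choose a rational $\eta\in(0,1)$ with
\[
  \rho(1+\eta)<\rho'(1-\eta)^2,\qquad \alpha(1+2\eta)\le\alpha'(1-\eta).
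\]
Take a hypergraph from Theorem~\ref{thm:gl} with $Q=\lceil q/\eta\rceil$ and
$\varepsilon=\eta/|Y|$, and put $n=|V|$. A \emph{test} is a pair
$(e,y)\in E\times Y$. Number the tests from $0$ to $m-1$, and let $P$ be the
least prime with $P\ge2m^2/\eta^2$.

A \emph{district} contains one site of type $y$ for every position $i\in[qQ]$
and every $y\in Y$. Its sites are placed along the line with gaps
$\lceil\rho'nB\rceil$. Let $D$ be the length of a district, and set
\[
  R=\Bigl\lceil\frac{D}{\eta nB}\Bigr\rceil,\qquad
  L=(1+\eta)P^2RnB,\qquad
  \kappa=\lfloor(1+\eta)qQU\rfloor .
\]
The path consists of $o$ and $P$ districts, indexed by $\mathbb Z_P$, with gaps
$\lfloor\rho L\rfloor+1$ between them. All gaps introduced here are filled with
unit edges. Thus the path is unweighted if every $X_y$ is. One resource starts at
$o$, and $\kappa$ resources start at the left end of each district, so
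$k=P\kappa+1$.

The request sequence has one \emph{phase} for each
$(\xi,\zeta)\in\mathbb Z_P^2$. In this phase, district $j$ \emph{hosts} the test
numbered $\bigl((\xi j+\zeta)\bmod P\bigr)\bmod m$. If a district hosts $(e,y)$,
then its site of type $y$ and position $i$ is \emph{attached} to the $i$th vertex
of $e$. A \emph{pass} lists, for each $v\in V$ in turn, the block of the family
of sites attached to $v$. A phase consists of one request at $o$ followed by $R$
passes. The number of requests and all coordinates are polynomially bounded.

\subsection{Correctness of the Reduction}

\begin{lemma}
\label{lem:forward}
In the \textsc{Yes} case, the instance satisfies $\OPT\le L$.
\end{lemma}

\begin{proof}
Let $c$ be the coloring. After a suitable cyclic shift of the colors,
$\sum_vB_{c(v)}\le nB$. Since $U_{y,c}\le qU$ for every color, each test $(e,y)$
satisfies
\[
  \sum_{v\in e}U_{y,c(v)}\le(Q-1)qU+q^2U\le(1+\eta)qQU .
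\]
This sum is an integer, so it is at most $\kappa$.

At the first request of a phase, rearrange the resources inside every district.
A site of type $y$ attached to $v$ receives $U_{y,c(v)}$ resources, placed at the
starting vertices from (S1). This takes time at most $D$. Then serve each block
of $v$ with the durations of color $c(v)$, moving in all its sites
simultaneously. A pass takes time at most $nB$. Hence a phase takes time at most
$D+RnB\le(1+\eta)RnB$.
\end{proof}

\begin{lemma}
\label{lem:reverse}
In the \textsc{No} case, every schedule with at most $\alpha k$ resources and
arbitrary starting points has duration greater than $\rho L$.
\end{lemma}

\begin{proof}
Suppose that the duration is at most $\rho L$. Then no resource serves requests
in two districts. Call a district \emph{poor} if fewer than $\alpha'qQU$
resources serve requests in it. We have $k\le(1+2\eta)PqQU$, so the number of
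districts that are not poor is at most
$\alpha(1+2\eta)P/\alpha'\le(1-\eta)P$. At least $\eta P$ districts are therefore
poor.

In a uniformly random phase, the tests hosted by different districts are
pairwise independent. A given district hosts a given test with probability at
least $1/(2m)$. By Chebyshev's inequality, a given test is hosted by no poor
district with probability at most $2m/(\eta P)\le\eta/m$. Hence, in at least
$(1-\eta)P^2$ phases, every test is hosted by a poor district.

We claim that every pass of such a phase has duration at least
$(1-\eta)\rho'nB$. Otherwise, more than $\eta n$ of its blocks have duration less
than $\rho'B$. Property (S2) gives a type for each of them, and at least
$\eta n/|Y|$ vertices receive the same type $y$. These vertices contain a
hyperedge $e$. Consider a poor district that hosts $(e,y)$. Each of its $qQ$
attached sites uses at least $\alpha'U$ resources during the pass. The pass is
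too short for a resource to serve two sites. Thus the district uses at least
$\alpha'qQU$ resources, which proves the claim by contradiction.

The whole schedule therefore has duration at least
$(1-\eta)^2\rho'P^2RnB>\rho L$.
\end{proof}

Consequently, an $(\alpha',\rho')$-scheme rules out an
$(\alpha,\rho)$-approximation for all $\alpha<\alpha'$ and $\rho<\rho'$, unless
$\mathrm P=\mathrm{NP}$. If (S2) holds for continuous schedules, the same follows
in the continuous model.

The conclusion persists when all resources start at a common depot. Indeed, start
them at $o$ and repeat the request sequence $M$ times. The \textsc{Yes} duration
is at most $ML$ plus the length of the path. Lemma~\ref{lem:reverse} applies to
each repetition separately. It suffices to run the reduction with a slightly
larger $\rho$ and a polynomially large $M$.

\subsection{Unweighted Paths}

Consider $h+1$ equally spaced points that are requested from left to right. One
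resource can serve them at full speed. If each of the $h$ legs is given slightly
too little time, then $h+1$ resources are needed. A schedule can avoid this by
taking its entire saving from one leg. We therefore nest such sequences at many
scales, and show that the saving can be concentrated at only a few of them.

\begin{theorem}
\label{thm:unweighted}
Let $\alpha,\rho\ge1$ be constants with $1/\alpha+1/\rho>1$. Unless
$\mathrm P=\mathrm{NP}$, there is no $(\alpha,\rho)$-approximation on unweighted
paths, in either the vertex model or the continuous model.
\end{theorem}

\begin{proof}
Choose a rational $p$ with $1-1/\alpha<p<1/\rho$. Then choose a small rational
$\delta>0$, a large integer $h\ge2$, and a large integer $S$, in this order, so
that
\[
  \rho':=\frac{1-\delta}{p}>\rho,\qquad
  \alpha':=\frac{(S-h/\delta)(h+1)}{S\bigl(1+(1-p)h\bigr)}>\alpha .
\]
We construct an $(\alpha',\rho')$-scheme with one type.

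Put $Z=2h^S$. The site is an unweighted path containing $S$ tracks at mutual
distance at least $Z$. Track $s\in[S]$ has $h+1$ stations, and consecutive
stations are at distance $h^{s-1}$. A \emph{sweep} of level $0$ is one idle call.
A sweep of level $s\ge1$ calls the stations of track $s$ in order, with a sweep
of level $s-1$ between every two consecutive calls. Successive sweeps of the same
level run in opposite directions. The scheme consists of two sweeps of level $S$,
so it has $Z$ idle calls.

For (S1), take $q\ge2$ such that $pq$ is an integer. For $pq$ colors, give every
idle call duration $1$ and use one resource on each track. Between consecutive
calls in a sweep of level $s$ there are $h^{s-1}$ idle calls, so this resource
arrives on time. It returns to its start because the number of sweeps is even.
For the other colors, give every idle call duration $0$ and keep a resource at
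every station. Thus (S1) holds with $B=pZ$ and $U=S(1+(1-p)h)$.

For (S2), suppose that a block has duration less than $\rho'B=(1-\delta)Z$, and
fix one of its sites. A \emph{leg} of a sweep is the time interval between the
requests to two consecutive stations of that sweep in this site. One of the two
sweeps of level $S$ has legs of total duration at most $\lambda_Sh^S$, where
$\lambda_S=1-\delta$.

We descend through the levels $s=S,\ldots,1$. Suppose that we have a sweep of
level $s$ whose legs have total duration at most $\lambda_sh^s$, where
$\lambda_s\le1-\delta$. Write the duration of its shortest leg as
$\lambda_{s-1}h^{s-1}$, and continue with the sweep inside that leg. Always
$0\le\lambda_{s-1}\le\lambda_s$. If some leg has duration at least $h^{s-1}$,
then
\[
  \lambda_{s-1}\le\frac{\lambda_sh-1}{h-1}
  =\lambda_s-\frac{1-\lambda_s}{h-1}\le\lambda_s-\frac\delta h .
\]
This can happen at no more than $h/\delta$ levels.

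At every other level, each leg is shorter than $h^{s-1}$. The time between any
two station requests of the sweep is then less than their distance, so they are
served by $h+1$ different resources. The block is too short for a resource to
serve two tracks. Hence the site uses at least $(S-h/\delta)(h+1)=\alpha'U$
resources. This argument is also valid for continuous schedules.
\end{proof}

\subsection{Weighted Paths}

In the vertex model, a long edge can be crossed only during a long transition.
The order of the transition durations therefore matters, and this lets us encode
common supersequences.

Given positive integers $n_i$ for the letters $i$ of an alphabet, the
\emph{expansion} of a string repeats each occurrence of $i$ exactly $n_i$ times.
The \emph{weight} of a word counts each occurrence of $i$ as $1/n_i$. The next
proof uses a product in the style of Jiang and Li~\cite{jiang} and a digraph of
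the kind used for feedback vertex set in~\cite{svensson}.

\begin{lemma}
\label{lem:words}
For every $\Gamma>1$ and $\varepsilon>0$, there are a finite alphabet $A$, a
finite set $\mathcal S$ of strings over $A$, and a list $W_1,\ldots,W_q$ of
permutations of $A$, with $q\ge2$, such that:
\begin{itemize}
\item[(a)] each string in $\mathcal S$ is a subsequence of at least
$(1-\varepsilon)q$ words of the list;
\item[(b)] for any choice of the numbers $n_i$, a word that contains the
expansions of all strings in $\mathcal S$ as subsequences has weight at least
$\Gamma|A|$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $m$ with $(3/2)^m\ge\Gamma$, and an integer $t\ge2$ with
$2^{m+1}/t\le\varepsilon$. On $\Sigma=\mathbb Z_t^\ell$, draw an arc $x\to x'$ if
$x'_j=x_j+1$ for all but at most $\ell/t$ coordinates $j$. For every
$j\in[\ell]$ and $c\in\mathbb Z_t$, order $\Sigma$ by the residue of $x_j+c$ in
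$\{0,\ldots,t-1\}$, breaking ties arbitrarily. Each arc points forward in all but
at most a $2/t$ fraction of these orders.

If $\ell$ is large, then every set $\Sigma'$ with $|\Sigma'|\ge|\Sigma|/2$
contains a directed cycle. Indeed, by concentration of the Hamming distance in
product spaces~\cite{mcdiarmid}, more than a $1-1/t$ fraction of $\Sigma$ lies
within distance $\ell/(2t)$ of $\Sigma'$. So for some $x$ this is true of all $t$
points $x+(c,\ldots,c)$. Their nearest points in $\Sigma'$ form a closed directed
walk.

Start with one letter, one string of length one, and one permutation. Then (a)
holds without error, and (b) holds with factor $1$. Apply the following step $m$
times. The new alphabet is $\Sigma\times A$. Write $(x,s)$ for the string $s$
with every letter tagged by $x$. The new strings are the concatenations
$(x,s)(x',s')$, where $x\to x'$ is an arc and $s,s'\in\mathcal S$. For each of the
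above orders of $\Sigma$ and each old permutation $W$, a new permutation is
formed by concatenating the words $(x,W)$ in that order. An error $\varepsilon'$
in (a) becomes at most $2\varepsilon'+2/t$. After $m$ steps it is at most
$\varepsilon$.

It remains to show that a step multiplies the factor $\Gamma'$ in (b) by $3/2$.
Consider a word containing all new expansions. For $x\in\Sigma$, let $f(x)$ be
the last position of the shortest prefix that contains the expansions of all
strings $(x,s)$. Let $g(x)$ be the first position of the shortest suffix with
this property. For an arc $x\to x'$, choose $s$ attaining $f(x)$ and $s'$
attaining $g(x')$. The expansion of $(x,s)(x',s')$ occurs in the word, so
$f(x)<g(x')$.

Hence $g$ strictly increases along every arc inside the set
$\{x:g(x)\le f(x)\}$. This set is acyclic, so it contains less than half of
$\Sigma$. For every $x$, the letters tagged by $x$ have weight at least
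$\Gamma'|A|$. If $f(x)<g(x)$, they have at least twice this weight. The total is
at least $\frac32\Gamma'|\Sigma||A|$.
\end{proof}

We represent letters by edges of geometrically increasing lengths, much as Das
and Sun~\cite{das} represent them by jobs. Long stretches of unit edges prevent
one transition from doing the work of many. To make these stretches affordable,
many copies of the construction, at different scales, share the same unit
transitions.

\begin{theorem}
\label{thm:weighted}
Let $\alpha,\rho\ge1$ be arbitrary constants. Unless $\mathrm P=\mathrm{NP}$,
there is no $(\alpha,\rho)$-approximation in the vertex model on weighted paths,
even with polynomially bounded integer coordinates.
\end{theorem}

\begin{proof}
Choose integers $\rho'>\rho$ and $h$ such that $\alpha':=(h+1)/2>\alpha$. Apply
Lemma~\ref{lem:words} with $\Gamma=48\rho'h$ and $\varepsilon=1/h$. Write
$A=[a]$, and put $G=16\rho'ha$ and $n_i=G^{a-i}$. For an integer $\gamma\ge1$ and
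a letter $i$, define
\[
  \sigma_\gamma=G^{(a+2)\gamma},\qquad
  w_{\gamma,i}=G^i\sigma_\gamma,\qquad
  \Omega_\gamma=G^a\sigma_\gamma,\qquad
  M_\gamma=2aG\Omega_\gamma .
\]
Then $n_iw_{\gamma,i}=\Omega_\gamma$ and $\sigma_{\gamma+1}=G^2\Omega_\gamma$.
Associate with the letter $i$ the sequence of lengths
\[
  \psi_\gamma(i)=1^{G\Omega_\gamma}\,
  \bigl(w_{\gamma,i}\;1^{Gw_{\gamma,i}}\bigr)^{n_i},
\]
where exponents denote repetition. Extend $\psi_\gamma$ to strings by
concatenation, and call the entries $w_{\gamma,i}$ \emph{wide}. For every $c$,
the sequence $\psi_\gamma(W_c)$ has $M_\gamma$ unit entries, and its wide entries
sum to $a\Omega_\gamma=M_\gamma/(2G)$.

The types are the pairs $(\gamma,s)\in[G]\times\mathcal S$. A site of this type
has stations $0,\ldots,h$ from left to right. Consecutive stations are joined by
a path with edge lengths $\psi_\gamma(s)$. Put $Z=2hM_G$, and arrange the calls
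in \emph{moments} $x=0,\ldots,Z$. Moment $x$ first calls one station of every
type $(\gamma,s)$ for which $M_\gamma$ divides $x$. For each type, the called
stations follow the periodic order $0,1,\ldots,h,h-1,\ldots,1,0,1,\ldots$. If
$x<Z$, the moment ends with $G+1$ idle calls.

We check (S1) with $B=2Z$ and $U=2$. Fix a color $c$, and give the last idle call
of every moment duration $1$. Between consecutive station calls of a type
$(\gamma,s)$ there are $M_\gamma$ of these unit transitions. Use the $\gamma$th
idle calls of the moments to insert wide durations among them, so as to form
$\psi_\gamma(W_c)$ when the stations advance to the right, and its reverse
otherwise. All remaining durations are zero. The total is
$Z+G\cdot Z/(2G)\le B$.

If $s$ is a subsequence of $W_c$, then $\psi_\gamma(s)$ is a subsequence of
$\psi_\gamma(W_c)$. One resource then serves the site, crossing one edge in each
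matched transition, and it ends at station $0$. Otherwise we keep a resource at
every station. By part (a) of the lemma, the average number of resources is at
most $1+\varepsilon h=2$.

For (S2), consider a block of duration less than $2\rho'Z$. A transition has
\emph{class} $\gamma$ if its duration lies in
$[\sigma_\gamma,\sigma_{\gamma+1})$. Fix a class $\gamma\in[G]$ of total duration
less than $2\rho'Z/G$. The stations of scale $\gamma$ are called from left to
right in $\nu=Z/(2hM_\gamma)$ disjoint ranges of moments. In more than half of
these ranges, class $\gamma$ has total duration less than
\[
  \frac{4\rho'Z}{G\nu}=16\rho'ha\,\Omega_\gamma=G\Omega_\gamma .
\]
The number of transitions of duration at least $\sigma_{\gamma+1}$ is less than
$2\rho'Z/\sigma_{\gamma+1}=\nu/2$. We can therefore fix a range that has no such
transition and in which class $\gamma$ has total duration less than
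$G\Omega_\gamma$.

Turn the transitions of this range into a word. For a transition of duration $z$,
write $\lfloor1+z/(Gw_{\gamma,i})\rfloor$ copies of each letter $i$ with
$w_{\gamma,i}\le z$, in any order. Only class $\gamma$ contributes. Since
$1/n_i=w_{\gamma,i}/\Omega_\gamma$, the transition contributes weight at most
\[
  \sum_{i:\,w_{\gamma,i}\le z}\frac{w_{\gamma,i}+z/G}{\Omega_\gamma}
  \le\frac{3z}{\Omega_\gamma}.
\]
The word has weight less than $3G=\Gamma a$. By part (b) of the lemma, it misses
the expansion of some $s\in\mathcal S$.

Suppose that, within the range, one resource serves two stations of a site of
type $(\gamma,s)$. Then it crosses a copy of $\psi_\gamma(s)$ from left to right.
Record the first crossing of each wide edge. Every transition is shorter than
$G\Omega_\gamma$, so the wide edges crossed in one transition belong to a single
occurrence of a letter $i$ in $s$. The resource cannot stop inside an edge, so
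such a transition has duration $z\ge w_{\gamma,i}$, and it crosses at most
$1+z/(Gw_{\gamma,i})$ wide edges. The recorded crossings thus embed the expansion
of $s$ in the word, a contradiction. Every site of type $(\gamma,s)$ therefore
uses at least $h+1=\alpha'U$ resources.
\end{proof}

\section{Polynomial Algorithms with Additional Resources}
\label{sec:algorithms}

We now match Theorem~\ref{thm:unweighted}. By repeating the last request, we may
assume that $N$ is a power of two.

\subsection{Timetables}

A \emph{timetable} on $\{0,\ldots,n\}$ is a nondecreasing function $t$ with
$t(0)=0$. Its \emph{length} is $|t|=t(n)$. Unless stated otherwise, $n=N$.

A timetable defines a partial order on $k+N$ \emph{events}. Each initial position
is an event of index $0$, and $r_j$ is an event of index $j$. An event of index
$i$ at $x$ precedes an event of index $j$ at $x'$ if $i<j$ and
$d(x,x')\le t(j)-t(i)$. The triangle inequality makes this relation transitive.
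Call $t$ \emph{$K$-feasible} if every request is preceded by an initial event and
there is no antichain of $K+1$ events.

\begin{lemma}
\label{lem:timetable}
There is a $k$-feasible timetable of length $\OPTc$. Conversely, a rational
$K$-feasible timetable $t$ yields, in polynomial time, a continuous $K$-schedule
of duration at most $|t|$. On an unweighted graph, this schedule can be chosen in
the vertex model.
\end{lemma}

\begin{proof}
For an optimal schedule, put $t(j)=\Delta_1+\dots+\Delta_j$. Each initial event
and the requests served by its resource form a chain. These $k$ chains cover all
events.

Conversely, Dilworth's theorem partitions the events into at most $K$ chains, and
bipartite matching finds the partition~\cite{dilworth,fulkerson}. The initial
events begin $k$ different chains. Give every other chain an additional resource,
starting at an initial position that precedes its first request. Each resource
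follows its chain along shortest paths at unit speed, and waits at $r_j$ until
time $t(j)$. Let $C_j$ be the configuration at time $t(j)$.

On an unweighted graph, first replace $t$ by $\lfloor t\rfloor$. All distances
are integers, so every precedence is preserved. All resources are then at
vertices at integer times.
\end{proof}

We say that $t$ \emph{dominates} a timetable $\tau$ on a set $S$ of indices if
\[
  \tau(j)-\tau(i)\le t(j)-t(i)\qquad\text{for all } i<j \text{ in } S .
\]

\begin{lemma}
\label{lem:test}
One can decide in polynomial time whether a rational timetable $t$ is
$K$-feasible. If it is not, one can find a probability distribution $p$ on
$\{0,\ldots,N\}$ such that $p(S)\le k/(K+1)$ for every set $S\ni0$ on which $t$
dominates some $k$-feasible timetable.
\end{lemma}

\begin{proof}
If a request $r_j$ is preceded by no initial event, put all mass on $j$. No such
set $S$ contains $j$. Otherwise, bipartite matching either certifies
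$K$-feasibility or finds an antichain of $K+1$ events. In the latter case, let
$p$ be the distribution of the index of a uniformly random event of the
antichain. If $t$ dominates $\tau$ on $S$, then the events of this antichain with
indices in $S$ form an antichain for $\tau$ as well. For a $k$-feasible $\tau$,
there are at most $k$ of them.
\end{proof}

Let $\mathcal T(n,T)$ be the set of integer timetables on $\{0,\ldots,n\}$ of
length at most $T$. A \emph{forecaster} is a deterministic procedure that plays a
predetermined number $R$ of rounds. In round $s$, it announces a timetable $t_s$
and then receives a rational distribution $p_s$ on $\{0,\ldots,N\}$, which may
depend on $t_s$. The forecaster has \emph{error} $\varphi$ if, in every play and
for every $\tau\in\mathcal T(N,T)$, there are sets $S_s\ni0$ such that $t_s$
dominates $\tau$ on $S_s$ and
\[
  \frac1R\sum_{s=1}^R\bigl(1-p_s(S_s)\bigr)\le\varphi .
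\]
Suppose that $\mathcal T(N,T)$ contains a $k$-feasible timetable and
$\varphi<1-k/(K+1)$. Then Lemma~\ref{lem:test} cannot supply a distribution in
every round, so some announced timetable is $K$-feasible. Our task is to
construct a forecaster whose timetables are short. This task no longer involves
the metric. In all running times below, the distributions $p_s$ count as part of
the input.

\subsection{Comparison at Landmarks}

We first compare each index with only logarithmically many earlier indices. For
an integer $b\ge1$, define the \emph{landmarks} of an integer $j\ge0$ by
\[
  \Lambda(j)=\bigl\{g\in\{0,\ldots,j\}:\ 2^\ell\mid g\ \text{ and }\
  j-g\le(2b+1)2^\ell\ \text{ for some }\ell\ge0\bigr\}.
\]
Similar sets are used for counting in sliding windows~\cite{datar}. The set
$\Lambda(j)$ contains $0$ and $j$, and also $j-1$ if $j\ge1$. It has
$O(b\log(j+2))$ elements. We use two further properties.
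\begin{itemize}
\item[(L1)] If $j\le j'$, then $\Lambda(j')\cap[0,j]\subseteq\Lambda(j)$.
\item[(L2)] If $0\le i\le j$, there are $g,g'\in\Lambda(j)$ with $g\le i\le g'$
and $g'-g\le(j-i)/b$.
\end{itemize}
Property (L1) is immediate. For (L2), take the least $\ell\ge0$ with
$2b\cdot2^\ell\ge j-i$. If $\ell=0$, let $g=g'=i$. Otherwise $2^\ell<(j-i)/b$.
Let $g$ be the largest multiple of $2^\ell$ not exceeding $i$, and let
$g'=\min\{g+2^\ell,j\}$.

For timetables $\tau$ and $t$, put
\[
  \operatorname{Bad}(\tau,t)=\bigl\{j:\ \tau(j)-\tau(g)>t(j)-t(g)
  \text{ for some } g\in\Lambda(j)\bigr\}.
\]
This set never contains $0$.

\begin{lemma}
\label{lem:landmarks}
Let $n,T,b$ be positive integers, and let $\theta,\eta\in(0,1)$ be rational. Put
$R=\lceil9(n+T)/\eta^2\rceil$. There is a deterministic procedure that, in each
of $R$ rounds, announces an integer timetable $t_s$ on $\{0,\ldots,n\}$ with
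$|t_s|\le(1+1/b)T/\theta$ and then receives a distribution $p_s$. For every
$\tau\in\mathcal T(n,T)$, it guarantees
\[
  \frac1R\sum_{s=1}^Rp_s\bigl(\operatorname{Bad}(\tau,t_s)\bigr)\le\theta+\eta .
\]
For fixed $b$, its running time is polynomial in $n$, $T$, $1/\eta$ and the input
size.
\end{lemma}

\begin{proof}
\emph{States.} For integers $0\le v\le w$, let $\langle v\rangle_w$ be the
largest element of $\Lambda(w)$ not exceeding $v$. Properties (L2) and (L1) give
\begin{equation}
\label{eq:round}
  w-v\le w-\langle v\rangle_w\le(1+1/b)(w-v),\qquad
  \bigl\langle\langle v\rangle_w\bigr\rangle_{w'}=\langle v\rangle_{w'}
  \quad(w\le w').
\end{equation}
The \emph{state} of $\tau$ at $j$ consists of $\tau(j)$ and the values
$\langle\tau(g)\rangle_{\tau(j)}$ for $g\in\Lambda(j)$. These values form a
nondecreasing sequence of length $|\Lambda(j)|$ in the set $\Lambda(\tau(j))$.
For a given $\tau(j)$ there are at most $2^{|\Lambda(j)|+|\Lambda(\tau(j))|}$
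such sequences. Hence there are $(n+T)^{O(b)}$ states.

By (L1) and~\eqref{eq:round}, the state at $j$ and the value $\tau(j+1)$
determine the state at $j+1$. Thus the elements of $\mathcal T(n,T)$ correspond
bijectively to the paths through a layered graph of polynomial size.

Give each state a weight, initially $1$. The weight of $\tau$ is the product of
the weights along its path. Probabilities below refer to a random $\tau$ drawn in
proportion to its current weight. As in~\cite{takimoto}, forward and backward
dynamic programming gives the probability of every state exactly.

\emph{The announced timetable.} Construct $t=t_s$ from left to right. When
$t(0),\ldots,t(j-1)$ are known, put
\[
  a_\tau(j)=\max_{g\in\Lambda(j),\,g<j}
  \bigl(t(g)+\tau(j)-\langle\tau(g)\rangle_{\tau(j)}\bigr).
\]
This integer depends on $\tau$ only through its state at $j$. Let $t(j)$ be the
least integer with $t(j)\ge t(j-1)$ and $\Pr[a_\tau(j)>t(j)]\le\theta$. Call a
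state at $j$ \emph{late} if $a_\tau(j)>t(j)$. By~\eqref{eq:round}, the state of
$\tau$ is late at every $j\in\operatorname{Bad}(\tau,t)$.

We bound $|t|$ by the covering argument behind the one-sided maximal
inequality~\cite{riesz}. Fix $\tau$, and let
$J_\tau=\{j\ge1:a_\tau(j)\ge t(j)\}$. Each $j\in J_\tau$ has an index $g<j$ with
\[
  t(j)-t(g)\le(1+1/b)\bigl(\tau(j)-\tau(g)\bigr).
\]
Take the interval $(g,j]$ of the largest $j\in J_\tau$. Then take the interval of
the largest element of $J_\tau$ not exceeding $g$, and so on. These intervals are
disjoint and cover $J_\tau$. Therefore
\[
  \sum_{j\in J_\tau}\bigl(t(j)-t(j-1)\bigr)\le(1+1/b)T .
\]
If $t(j)>t(j-1)$, the minimality of $t(j)$ gives $\Pr[j\in J_\tau]>\theta$.
Taking expectations, we obtain $\theta|t|\le(1+1/b)T$.

\emph{The update.} Put $\xi=\eta/3$. After receiving $p_s$, multiply the weight
of every late state at $j$ by $1+\xi p_s(j)$, for all $j$. The weights remain
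rationals of polynomial size. Let $f_s(\tau)$ be the $p_s$-mass of the indices at
which $\tau$ is late. The weight of $\tau$ is multiplied by a number between
$1+\xi f_s(\tau)$ and $e^{\xi f_s(\tau)}$. Moreover,
\[
  1+\xi f_s(\tau)\ge e^{\xi f_s(\tau)-\xi^2},\qquad
  e^{\xi f_s(\tau)}\le1+\xi f_s(\tau)+\xi^2 .
\]
The expectation of $f_s$ is at most $\theta$, whatever $p_s$ is. So the total
weight grows by a factor of at most $e^{\xi\theta+\xi^2}$ per round. Initially it
is $\binom{n+T}{n}\le e^{n+T}$. Comparing the final weight of any one $\tau$ with
the final total gives
\[
  \frac1R\sum_{s=1}^Rf_s(\tau)\le\theta+2\xi+\frac{n+T}{R\xi}\le\theta+\eta .
\]
Since $p_s(\operatorname{Bad}(\tau,t_s))\le f_s(\tau)$, the lemma follows.
\end{proof}

\subsection{Comparison on All Intervals}

Every interval can be split at a point that is a landmark as seen from both of
its ends. This gives a forecaster that loses a constant factor.

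\begin{lemma}
\label{lem:coarse}
For every rational $\varphi\in(0,1)$, there is a forecaster with error $\varphi$
that announces integer timetables of length at most $5T/\varphi$. Its running
time is polynomial in $N$, $T$, $1/\varphi$ and the input size.
\end{lemma}

\begin{proof}
Define the reversal of a timetable by $\bar\tau(j)=\tau(N)-\tau(N-j)$. Run two
copies of Lemma~\ref{lem:landmarks} with $n=N$, $b=10$, $\theta=5\varphi/11$ and
$\eta=\varphi/22$. When they announce $t$ and $u$, announce $\mu=t+\bar u$. Its
length is at most $2.2\,T/\theta\le5T/\varphi$. Give the received distribution to
the first copy, and its image under $j\mapsto N-j$ to the second.

Fix $\tau$. In each round, let
\[
  S=\{0\}\cup\bigl\{j:\ j\notin\operatorname{Bad}(\tau,t),\
  N-j\notin\operatorname{Bad}(\bar\tau,u)\bigr\}.
\]
The average mass outside $S$ is at most $2(\theta+\eta)=\varphi$.

It remains to check domination for $i<j$ in $S$. For $i=0$ it follows from
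$0\in\Lambda(j)$. Otherwise, choose $\ell$ with $2^\ell\le j-i<2^{\ell+1}$, and a
multiple $g$ of $2^\ell$ in $[i,j]$. Then $g\in\Lambda(j)$. Since $2^\ell$
divides $N$, also $N-g\in\Lambda(N-i)$. Hence
\[
  \tau(j)-\tau(g)\le t(j)-t(g),\qquad
  \tau(g)-\tau(i)\le\bar u(g)-\bar u(i).
\]
The sum of the right sides is at most $\mu(j)-\mu(i)$.
\end{proof}

To remove the constant, we use $\mu$ only as a change of coordinates. On the set
where it is dominated, $\tau$ is a $1$-Lipschitz function of $\mu$. For a
Lipschitz function, the left end of an interval can be moved to a nearby landmark
at little cost. Comparison from one side is then enough.

\begin{lemma}
\label{lem:fine}
For fixed rationals $\varphi\in(0,1)$ and $\varepsilon>0$, there is a forecaster
with error $\varphi$ that announces timetables of length at most
$(1+\varepsilon)T/\varphi$. Its running time is polynomial in $N$, $T$ and the
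input size.
\end{lemma}

\begin{proof}
Choose a small rational $\gamma>0$, put $\theta=\varphi-2\gamma>0$, and then
choose a large integer $b$, so that
\begin{equation}
\label{eq:length}
  \frac{1+1/b}{\theta}+\frac5{\gamma b}\le\frac{1+\varepsilon}{\varphi}.
\end{equation}
Run the forecaster of Lemma~\ref{lem:coarse} with error $\gamma$ as an outer
loop. Each timetable $\mu$ that it announces takes values in $\{0,\ldots,n\}$,
where $n=\lfloor5T/\gamma\rfloor$.

For each such $\mu$, run a fresh copy of Lemma~\ref{lem:landmarks} with
parameters $n,T,b,\theta$ and $\eta=\gamma$ as an inner loop. When it announces
$H$, we announce
\[
  t(j)=H\bigl(\mu(j)\bigr)+\mu(j)/b .
\]
By~\eqref{eq:length}, this timetable has the required length. Give the inner
procedure the image under $\mu$ of the received distribution. When the inner loop
ends, give the outer forecaster the average of the distributions that we received
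during this loop. All inner loops have the same number of rounds.

Fix $\tau\in\mathcal T(N,T)$ and one outer round. Let $S\ni0$ be the set,
provided by the outer forecaster, on which $\mu$ dominates $\tau$. For
$x\in\{0,\ldots,n\}$, define
\[
  F(x)=\min\Bigl\{T,\ \min_{i\in S}\bigl(\tau(i)+\max\{x-\mu(i),0\}\bigr)\Bigr\}.
\]
Then $F\in\mathcal T(n,T)$, and $F$ is $1$-Lipschitz. Also $F(\mu(j))=\tau(j)$
for $j\in S$. Indeed, the term $i=j$ equals $\tau(j)$. Terms with $i>j$ are no
smaller by monotonicity, and terms with $i<j$ are no smaller by domination.

In an inner round, put $S'=\{j\in S:\mu(j)\notin\operatorname{Bad}(F,H)\}$. This
set contains $0$. Take $i<j$ in $S'$, and write $x=\mu(i)$ and $y=\mu(j)$. By
(L2), there is $g\in\Lambda(y)$ with $x\le g\le x+(y-x)/b$. Therefore
\begin{align*}
  \tau(j)-\tau(i)=F(y)-F(x)&\le F(y)-F(g)+(g-x)\\
  &\le H(y)-H(g)+(y-x)/b\le t(j)-t(i).
\end{align*}
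Thus $t$ dominates $\tau$ on $S'$.

The function $F$ does not change during an inner loop. By
Lemma~\ref{lem:landmarks}, the average mass of $S\setminus S'$ over that loop is
at most $\theta+\gamma$. The average mass outside $S$, over all rounds, is at
most $\gamma$. The total error is at most $\theta+2\gamma=\varphi$.
\end{proof}

\subsection{Approximation Guarantees}

\begin{theorem}
\label{thm:sharp}
Let $\alpha,\rho>1$ be constants with $1/\alpha+1/\rho<1$. There is a
deterministic $(\alpha,\rho)$-approximation in the continuous model on all
weighted graphs, and in the vertex model on all unweighted graphs. The exponent
of its running time depends on $\alpha$ and $\rho$.
\end{theorem}

\begin{proof}
Put $K=\lfloor\alpha k\rfloor$. Choose a rational $\varphi$ with
$1/\rho<\varphi<1-1/\alpha$. Since $K+1>\alpha k$, we have $\varphi<1-k/(K+1)$.
Choose $\varepsilon>0$ so that $1/\varepsilon$ is an integer and
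$(1+\varepsilon)^3/\varphi\le\rho$. Let $T=N/\varepsilon+N$.

If $C_0$ covers all requests, no movement is needed. Otherwise, $\OPTc$ lies
between the least positive distance and $N$ times the largest distance between
vertices. We can therefore list polynomially many time units $u$, forming a
geometric progression, one of which satisfies
\[
  \OPTc\le uN/\varepsilon\le(1+\varepsilon)\OPTc .
\]
For every listed $u$, run the forecaster of Lemma~\ref{lem:fine}. Apply
Lemma~\ref{lem:test} to each timetable $ut_s$. If it is $K$-feasible, build a
schedule by Lemma~\ref{lem:timetable} and stop this run. Otherwise, give the
resulting distribution to the forecaster. Return the shortest schedule found.

Consider the correct unit $u$. Take a $k$-feasible timetable of length $\OPTc$,
and round each of its $N$ increments up to a multiple of $u$. The result is a
$k$-feasible timetable $u\tau$ with $\tau\in\mathcal T(N,T)$. If the run never
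stopped, Lemma~\ref{lem:test} would give
\[
  1-p_s(S_s)\ge1-\frac{k}{K+1}>\varphi
\]
in every round, contrary to the error bound. So the run finds a schedule. Since
$uT\le(1+\varepsilon)^2\OPTc$, its duration is at most
$(1+\varepsilon)uT/\varphi\le\rho\,\OPTc$.
\end{proof}

The simpler forecaster gives a polynomial of fixed degree for every fleet size.
It also gives a bound for the vertex model on arbitrary metrics.

\begin{theorem}
\label{thm:uniform}
For every $K\ge k$, one can compute a continuous $K$-schedule of duration at most
\[
  \frac{6(K+1)}{K+1-k}\,\OPTc
\]
in deterministic time polynomial in $K$ and the input size. In the vertex model,
the same bound holds on unweighted graphs, and it holds on every finite metric
with an additional factor $O(\log(N+k))$.
\end{theorem}

\begin{proof}
Repeat the preceding proof with Lemma~\ref{lem:coarse}, taking
$\varphi=\frac9{10}\bigl(1-\frac k{K+1}\bigr)$ and $\varepsilon=1/30$. For the
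correct unit $u$, we obtain an integer timetable $t$ with $|t|\le5T/\varphi$ such
that $ut$ is $K$-feasible. Since $\frac{50}{9}\bigl(\frac{31}{30}\bigr)^2<6$,
Lemma~\ref{lem:timetable} gives the first two claims.

For the last claim, keep the chains and starting points from that lemma, but
perform each movement in a single transition. Let $\nu(x)$ be the largest power
of two dividing $x$. Consider a movement of positive length between indices
$i<j$, and choose $\ell$ with $2^\ell\le t(j)-t(i)<2^{\ell+1}$. The interval
$(t(i),t(j)]$ contains a multiple $x$ of $2^\ell$. Perform the movement in the
transition $s$ for which $t(s-1)<x\le t(s)$. Then $i<s\le j$, and the movement
has length at most $2u\nu(x)$. The resulting schedule has duration at most
\[
  2u\sum_{x=1}^{|t|}\nu(x)\le2u|t|\bigl(1+\log_2|t|\bigr).
\]
Finally, $1/\varphi=O(k)$, so $|t|=O(Nk)$.
\end{proof}

\section{Conclusion}

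On unweighted graphs, and in the continuous model, a fleet enlarged by a constant
factor $\alpha>1$ has approximation threshold $\alpha/(\alpha-1)$, unless
$\mathrm P=\mathrm{NP}$. The threshold is the same on paths as on arbitrary
graphs. Forbidding stops inside weighted edges destroys every constant guarantee,
again already on paths. For that model and fixed $\alpha>1$, we leave a gap
between hardness for all constant factors and a logarithmic upper bound. It also
remains open whether the threshold can be approached in a running time whose
exponent does not depend on the accuracy.

\begin{thebibliography}{99}

\bibitem{manasse}
M.~S. Manasse, L.~A. McGeoch, D.~D. Sleator. Competitive algorithms for server
problems. \emph{J. Algorithms} 11 (1990), 208--230.

\bibitem{chrobak}
M.~Chrobak, H.~Karloff, T.~Payne, S.~Vishwanathan. New results on server
problems. \emph{SIAM J. Discrete Math.} 4 (1991), 172--181.

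\bibitem{fiat}
A.~Fiat, Y.~Rabani, Y.~Ravid. Competitive $k$-server algorithms.
\emph{J. Comput. System Sci.} 48 (1994), 410--428.

\bibitem{kt}
E.~Koutsoupias, D.~S. Taylor. The CNN problem and other $k$-server variants.
\emph{Theoret. Comput. Sci.} 324 (2004), 347--359.

\bibitem{frei}
F.~Frei, D.~Komm, M.~Stocker, P.~Whittington. Time-optimal $k$-server.
\emph{ISAAC 2025}, LIPIcs 359, 32:1--32:17.

\bibitem{schwede}
H.~Schwede. Logarithmic bounds for the time-optimal $k$-server problem on the
line with cumulative requests. arXiv:2611.40928 (2026).

\bibitem{lomachenko}
O.~Lomachenko. On the offline version of the time-optimal $k$-server problem.
arXiv:2609.25180 (2026).

\bibitem{lomachenko2}
O.~Lomachenko. Hardness of the offline time-optimal $k$-server problem.
\emph{Discrete Appl. Math.} 397 (2027), 316--323. Cited as reported
in~\cite{feldman}.

\bibitem{feldman}
R.~Feldman. The Stearns--Hunt barrier for the exact time-optimal $k$-server
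problem on weighted stars. arXiv:2612.13201 (2026).

\bibitem{sleator}
D.~D. Sleator, R.~E. Tarjan. Amortized efficiency of list update and paging
rules. \emph{Commun. ACM} 28 (1985), 202--208.

\bibitem{burch}
C.~Burch, R.~Carr, S.~Krumke, M.~Marathe, C.~Phillips, E.~Sundberg.
A decomposition-based pseudoapproximation algorithm for network flow inhibition.
In \emph{Network Interdiction and Stochastic Integer Programming}, Kluwer (2003),
51--68.

\bibitem{gl}
V.~Guruswami, E.~Lee. Strong inapproximability results on balanced
rainbow-colorable hypergraphs. \emph{Combinatorica} 38 (2018), 547--599. Also
ECCC TR14-043.

\bibitem{dantzig}
G.~B. Dantzig, D.~R. Fulkerson. Minimizing the number of tankers to meet a fixed
schedule. \emph{Naval Res. Logist. Quart.} 1 (1954), 217--222.

\bibitem{dilworth}
R.~P. Dilworth. A decomposition theorem for partially ordered sets.
\emph{Ann. of Math.} 51 (1950), 161--166.

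\bibitem{fulkerson}
D.~R. Fulkerson. Note on Dilworth's decomposition theorem for partially ordered
sets. \emph{Proc. Amer. Math. Soc.} 7 (1956), 701--702.

\bibitem{ahk}
S.~Arora, E.~Hazan, S.~Kale. The multiplicative weights update method: a
meta-algorithm and applications. \emph{Theory Comput.} 8 (2012), 121--164.

\bibitem{jiang}
T.~Jiang, M.~Li. On the approximation of shortest common supersequences and
longest common subsequences. \emph{SIAM J. Comput.} 24 (1995), 1122--1139.

\bibitem{svensson}
O.~Svensson. Hardness of vertex deletion and project scheduling.
\emph{Theory Comput.} 9 (2013), 759--781.

\bibitem{mcdiarmid}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in
Combinatorics}, Cambridge University Press (1989), 148--188.

\bibitem{das}
R.~Das, H.~Sun. Almost tight approximation hardness and online algorithms for
resource scheduling. arXiv:2509.01086 (2025).

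\bibitem{datar}
M.~Datar, A.~Gionis, P.~Indyk, R.~Motwani. Maintaining stream statistics over
sliding windows. \emph{SIAM J. Comput.} 31 (2002), 1794--1813.

\bibitem{takimoto}
E.~Takimoto, M.~K. Warmuth. Path kernels and multiplicative updates.
\emph{J. Mach. Learn. Res.} 4 (2003), 773--818.

\bibitem{riesz}
F.~Riesz. Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood.
\emph{J. London Math. Soc.} 7 (1932), 10--13.

\end{thebibliography}
\end{document}
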